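# How Many Code Tables Do Reduced-Code-Tuples Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-code-tuple (RCT) represents a $k$-bit delay decodable code-tuple with one code table per symmetry class. RCTs and code-tuples attain the same optimal average codeword length for every i.i.d. source, but the known bound for converting an RCT into a code-tuple multiplies the number of code tables by $2^{2^k-1}$. We ask how much of this factor is necessary. For every source with $\sigma$ symbols, we show that a factor $4^k\sigma$ suffices. Conversely, there is a constant $C$ such that, for all large $k$ and $2^{Ck}\le\sigma\le 2^{2^{k-10}}$, some source with at most $\sigma$ symbols has an optimal RCT with at most $2^{Ck}$ code tables, while every exactly optimal code-tuple has at least $2^{-k-11}\sigma$. In this range, the largest possible saving is therefore linear in the alphabet size up to a factor $2^{O(k)}$. For doubly exponential alphabets, it is doubly exponential in $k$.

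## I. Introduction

A $k$-bit delay decodable code-tuple [2], [3] is a source code that switches among finitely many code tables and lets the decoder look ahead $k$ bits. Each code table has a set of $k$-bit sequences with which its output can begin. One table per set is enough, so some optimal code-tuple has at most $2^{2^k}$ tables [2].

Hashimoto and Iwata [1] identify two such sets when an automorphism of the binary tree maps one to the other. Their *reduced-code-tuple* (RCT) stores at most one table for each of the $a_k\approx 2\cdot 1.3458^{2^k}$ equivalence classes, and its encoder keeps the current automorphism in a register. They prove that RCTs lose nothing in average codeword length. To recover a code-tuple, they pair each stored table with each of the $2^{2^k-1}$ automorphisms.

The numbers $a_k$ and $2^{2^k}$ are both upper bounds. Comparing them does not show that an RCT is ever smaller than a well-chosen code-tuple for the same source. It could be that the tables of an optimal code can always be oriented so that each class occurs in only a few orientations. We therefore ask the following question.

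> For a given source, how much smaller can the smallest optimal RCT be than the smallest optimal code-tuple?

### A. Contributions and Organization

Let $m(\mu,k)$ and $\tilde m(\mu,k)$ be the least numbers of code tables of a $k$-bit delay optimal code-tuple and of a $k$-bit delay optimal RCT for a source distribution $\mu$. We prove the following.

- For every source with $\sigma$ symbols, $m(\mu,k)\le 4^k\sigma\,\tilde m(\mu,k)$ (Theorem 1).
- For all large $k$ and $2^{Ck}\le\sigma\le2^{2^{k-10}}$, where $C$ is an absolute constant, some source with at most $\sigma$ symbols has $\tilde m(\mu,k)\le 2^{Ck}$ and $m(\mu,k)\ge 2^{-k-11}\sigma$ (Theorem 2).

Thus, over all alphabets, the factor $2^{2^k-1}$ is necessary up to a constant in the exponent. For alphabets of size $2^{O(k)}$, it can be replaced by $2^{O(k)}$. The sources in Theorem 2 depend on $k$ and contain extremely rare symbols, and the theorem concerns exact optimality only.

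Section II gives the definitions. Section III presents the results, and Section IV concludes the paper. The proofs of the lemmas and a list of notation are in the appendices.

### B. Related Work

Huffman codes are optimal for $k=1$ [3]. AIFV codes [5], which have two tables, are optimal for $k=2$ [4]. For general $k$, Sugiura et al. [6] call the sets of possible output prefixes *modes*, and restrict them to intervals to make code construction tractable. We know of no earlier comparison of $m(\mu,k)$ and $\tilde m(\mu,k)$ beyond the conversions in [1].

We borrow three techniques. Codes with bounded delay are represented by unions of dyadic intervals in [6], [7]. Lemma 6 is an instance of the average-cost optimality equation [9], which underlies the iterative algorithm for AIFV codes [8]. Forcing a combinatorial structure through the digits of item sizes is familiar from reductions to partition problems [10].

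## II. Preliminaries

Let $\mathcal C=\{0,1\}$, and let $\mathscr C^k$ be the power set of $\mathcal C^k$, where $k\ge1$. We write $\pmb b\preceq\pmb b'$ if $\pmb b$ is a prefix of $\pmb b'$, and put $\pmb bA=\{\pmb{bc}:\pmb c\in A\}$. The source is i.i.d. with a positive distribution $\mu$ on a finite alphabet $\mathcal S$, where $|\mathcal S|\ge2$. All constants in $O(\cdot)$ are absolute.

### A. Code-Tuples

A *code-tuple* $F$ consists of a finite index set $[F]$ and mappings $f_i:\mathcal S\to\mathcal C^*$ and $\tau_i:\mathcal S\to[F]$ for $i\in[F]$. Table $i$ encodes $s$ as $f_i(s)$ and hands over to table $\tau_i(s)$. For $\pmb x\in\mathcal S^*$, let $f_i^*(\pmb x)$ and $\tau_i^*(\pmb x)$ be the total output and the final index. Let $|F|$ be the number of tables, and put

$$\mathcal P_i=\{\pmb c\in\mathcal C^k:\pmb c\preceq f_i^*(\pmb x)\text{ for some }\pmb x\in\mathcal S^*\}.$$

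**Definition 1.** A code-tuple $F$ is *admissible* if it has the following properties.

- (a) *Extendable:* $\mathcal P_i\neq\emptyset$ for every $i$.
- (b) *$k$-bit delay decodable:* for every $i$ and $s\ne s'$, no element of $f_i(s)\mathcal P_{\tau_i(s)}$ is a prefix of an element of $f_i(s')\mathcal P_{\tau_i(s')}$.
- (c) *Regular:* the Markov chain of indices has a unique stationary distribution $(\pi_i)$.

Its average codeword length is $L(F)=\sum_i\pi_i\sum_s\mu(s)|f_i(s)|$. It is *optimal* if it minimizes $L$ among admissible code-tuples.

These conditions are equivalent to those of [1] by [1, Lemmas 2 and 3]. An optimal code-tuple always exists [2].

### B. Reduced-Code-Tuples

Let $\Phi_k$ be the group of bijections of $\mathcal C^*$ that preserve lengths and the prefix relation and change no letter after the $k$-th. Its order is $2^{2^k-1}$. For $\phi\in\Phi_k$ and $\pmb d\in\mathcal C^*$, define $\frac{\phi}{\pmb d}$ by $\phi(\pmb{db})=\phi(\pmb d)\frac{\phi}{\pmb d}(\pmb b)$. By [1, Lemma 8],

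$$\phi\in\Phi_r\implies \tfrac{\phi}{\pmb d}\in\Phi_{\max\{0,r-|\pmb d|\}}.\tag{1}$$

The orbits of $\Phi_k$ on $\mathscr C^k$ are called *classes*. Their number $a_k$ satisfies $a_0=2$ and $a_k=a_{k-1}(a_{k-1}+1)/2$ [1, Theorem 1]. Fix a representative of each class, and let $\overline A$ be the representative of the class of $A$.

**Definition 2** ([1]). An *RCT* $\tilde F$ consists of a set $[\tilde F]$ of representatives and mappings $\tilde f_A:\mathcal S\to\mathcal C^*$ and $\tilde\tau_A:\mathcal S\to\mathscr C^k$ for $A\in[\tilde F]$, such that $\overline{\tilde\tau_A(s)}\in[\tilde F]$. It is *admissible* if it has the following properties.

- (a) *Extendable:* $\emptyset\notin[\tilde F]$.
- (b) *$k$-bit delay decodable:* for every $A$ and $s\neq s'$, no element of $\tilde f_A(s)\tilde\tau_A(s)$ is a prefix of an element of $\tilde f_A(s')\tilde\tau_A(s')$.
- (c) *Regular:* the code-tuple with codewords $\tilde f_A(s)$ and transitions $\overline{\tilde\tau_A(s)}$ is regular. Its average codeword length is denoted by $\tilde L(\tilde F)$.
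- (d) *Compliant:* every $A$ equals the set of prefixes of length $k$ of the elements of $\bigcup_s\tilde f_A(s)\tilde\tau_A(s)$.

An admissible RCT is *optimal* if it minimizes $\tilde L$ among admissible RCTs.

Choose $\psi_{A,s}\in\Phi_k$ mapping $\overline{\tilde\tau_A(s)}$ onto $\tilde\tau_A(s)$. On the index set $[\tilde F]\times\Phi_k$, define

$$f_{(A,\phi)}(s)=\phi(\tilde f_A(s)),\qquad \tau_{(A,\phi)}(s)=\Bigl(\overline{\tilde\tau_A(s)},\ \tfrac{\phi}{\tilde f_A(s)}\circ\psi_{A,s}\Bigr).\tag{2}$$

An *expansion* of $\tilde F$ is the restriction of (2) to a minimal non-empty set of indices closed under the transitions.

**Lemma 1** ([1, Theorem 2, Lemmas 5 and 11]). *An expansion $F$ of an admissible RCT $\tilde F$ is admissible, satisfies $L(F)=\tilde L(\tilde F)$, and has every index reachable from every other. Moreover, optimal RCTs and optimal code-tuples have the same average codeword length.*

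### C. Pieces and Packings

For $\pmb b\in\mathcal C^*$, let $I(\pmb b)=[0.\pmb b,\ 0.\pmb b+2^{-|\pmb b|})$ be the corresponding dyadic interval. For a set $A$ of sequences, put $I(A)=\bigcup_{\pmb b\in A}I(\pmb b)$. Let $\|U\|$ be the Lebesgue measure of $U$. A set is *$g$-aligned* if it is a union of dyadic intervals of length $g$.

**Definition 3.** A *piece* is a set $U=I(\pmb bA)$ with $\emptyset\ne A\in\mathscr C^k$. Its *hull* is the smallest dyadic interval containing it. We can always choose $\pmb b$ so that $I(\pmb b)$ is the hull, and then $A$ is the *shape* of $U$. A *packing* of a set is a family $(U_s)_{s\in\mathcal S}$ of pairwise disjoint pieces contained in that set.

The shape of $I(\pmb bA)$ depends only on $A$. The measure of a piece lies in

$$\mathbb D=\{n2^d: n\in\{1,\dots,2^k\},\ d\in\mathbb Z\},$$

and distinct elements of $\mathbb D$ differ by a factor of at least $1+2^{-k}$. Put $g_j=2^{-j-k}$. We use the following immediate property repeatedly.

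> **(P)** For every $j\ge0$, a piece is $g_j$-aligned or lies in a dyadic interval of length $2^{-j-1}$.

**Lemma 2.**

*(i) If $F$ is admissible and $i\in[F]$, then the sets $I(f_i(s)\mathcal P_{\tau_i(s)})$, $s\in\mathcal S$, form a packing of $I(\mathcal P_i)$.*

*(ii) An RCT satisfies Definition 2 (b) and (d) if, for every $A\in[\tilde F]$, the sets $I(\tilde f_A(s)\tilde\tau_A(s))$ form a packing of $I(A)$ that meets $I(\pmb c)$ for every $\pmb c\in A$.*

The proof is in Appendix A.

## III. Main Results

We first explain the idea. The register $\phi$ in (2) forgets its contents after $k$ output bits, so it cannot accumulate information from a long source sequence. This gives the upper bound.

A single symbol from a large alphabet, however, can load an arbitrary automorphism into the register. To make this necessary, we use the fact that two sets can be in many *relative positions* even when their classes are fixed.

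**Example 1.** The sets $\{00,10\}$, $\{00,11\}$, and $\{01,11\}$ belong to one class. They meet $\{00,10\}$ in two, one, and zero elements, respectively. Hence they are in three different positions relative to it.

We design a source whose optimal tables must realize many relative positions of two fixed classes. An RCT stores the two classes once, whereas a code-tuple needs many orientations of them.

### A. The Upper Bound

**Theorem 1.** *Every expansion $F$ of an admissible RCT $\tilde F$ satisfies $|F|\le4^k|\mathcal S||\tilde F|$. Consequently,*

$$m(\mu,k)\le 4^k|\mathcal S|\,\tilde m(\mu,k)\le4^k|\mathcal S|\,a_k .$$

The proof relies on the following lemma, proved in Appendix B.

**Lemma 3.** *Encode the same sequence by (2) from two indices $(A,\phi)$ and $(A,\phi')$. The two outputs have the same length. If this length is at least $k$, the two final indices are equal.*

*Proof of Theorem 1.* We first show that, for each $i\in[F]$, fewer than $4^k$ sequences $\pmb y$ satisfy $|f_i^*(\pmb y)|<k$. For such $\pmb y$, the set

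$$U_{\pmb y}=I\bigl(f_i^*(\pmb y)\mathcal P_{\tau_i^*(\pmb y)}\bigr)$$

is non-empty and $2^{-(2k-1)}$-aligned. By Lemma 2 (i) and $|\mathcal S|\ge2$, a proper extension of $\pmb y$ has a strictly smaller set. Two sequences, neither of which is a prefix of the other, have disjoint sets. A family of distinct non-empty subsets of an $n$-element set, any two of which are nested or disjoint, has at most $2n-1$ members. Taking $n=2^{2k-1}$ proves the claim.

For each $A$ occurring as a first component in $[F]$, fix one index $i_A=(A,\phi_A)\in[F]$. Let $j\in[F]$. By extendability and Lemma 1, some path in $F$ ends at $j$ and outputs at least $k$ bits. Take its shortest suffix that still outputs at least $k$ bits. Suppose that this suffix starts at $(A,\phi)$ and reads $s\pmb y$.

Lemma 3 gives $j=\tau^*_{i_A}(s\pmb y)$. By minimality, $\pmb y$ outputs fewer than $k$ bits from $\tau_{i_A}(s)$. There are at most $4^k|\mathcal S||\tilde F|$ such triples $(A,s,\pmb y)$, which proves the first assertion. The second follows by expanding a smallest optimal RCT. ∎

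**Example 2.** For $k=8$ and $|\mathcal S|=256$, the factor in Theorem 1 is $2^{24}$, whereas $|\Phi_8|=2^{255}$.

### B. The Lower Bound

**Theorem 2.** *There are absolute constants $C$ and $k_0$ with the following property. For all integers $k\ge k_0$ and $2^{Ck}\le\sigma\le2^{2^{k-10}}$, there is a source $\mu$ with at most $\sigma$ symbols such that*

$$\tilde m(\mu,k)\le2^{Ck}\qquad\text{and}\qquad m(\mu,k)\ge2^{-k-11}\sigma .$$

Theorems 1 and 2, together with $|\Phi_k|=2^{2^k-1}$, give the following corollary after enlarging $k_0$ if necessary.

**Corollary 1.** *Let $G(k,\sigma)$ be the maximum of $m(\mu,k)/\tilde m(\mu,k)$ over all sources with at most $\sigma$ symbols. For $k\ge k_0$ and $\sigma\ge2^{Ck}$,*

$$2^{-(C+1)k-11}\min\bigl\{\sigma,\,2^{2^{k-10}}\bigr\}\ \le\ G(k,\sigma)\ \le\ \min\bigl\{4^k\sigma,\,2^{2^k-1}\bigr\}.$$

The rest of this section proves Theorem 2. From now on, $k$ is sufficiently large.

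### C. Gadgets

Put $h=k-2$ and $\ell=k-5$, and let $\alpha,\beta\subseteq\mathcal C^\ell$ be non-empty. For $\pmb v=00\pmb ae\in\mathcal C^h$ with $\pmb a\in\mathcal C^\ell$ and $e\in\mathcal C$, define the digits

$$d_0(\pmb v)=\mathbf 1[\pmb a\in\alpha],\qquad d_1(\pmb v)=\mathbf 1[\pmb a\in\beta],\qquad d_2(\pmb v)=d_h(\pmb v)=1,$$

$$d_j(\pmb v)=v_j\quad(3\le j<h).$$

From the left end of $I(\pmb v)$, cut consecutive intervals $C_0(\pmb v),\dots,C_h(\pmb v)$ of lengths $d_j(\pmb v)g_j$. Each of them is empty or dyadic. Their total length is less than $2g_0=2^{-h-1}$.

**Definition 4.** The *gadget* of $(\alpha,\beta)$ consists of the following disjoint pieces in $[0,1)$, where $\pmb v$ ranges over $00\mathcal C^{h-2}$.

- The two pieces $X=I(1)\cup\bigcup_{\pmb v}C_0(\pmb v)$ and $Y=I(01)\cup\bigcup_{\pmb v}C_1(\pmb v)$.
- The *links of rank $j$*, for $2\le j<h$. These are the sets $\bigcup_{\pmb v\succeq\pmb b}C_j(\pmb v)$, where $\pmb b=00$ if $j=2$, and $\pmb b\in00\mathcal C^{j-3}1$ if $j\ge3$. Each has measure $2^{h-j}g_j$.
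- The *bodies* $I(\pmb v)\setminus\bigcup_jC_j(\pmb v)$.
- The *plugs* $C_h(\pmb v)$ for $\pmb v\ne0^h$.

The remaining interval $C_h(0^h)$ is the *socket*. A *solution* of the gadget is any family of disjoint pieces in $[0,1)$, one for each piece listed above and with the same measure.

A gadget has fewer than $2^k$ pieces. Although a solution is constrained only through measures, it reveals the relative position of $\alpha$ and $\beta$.

**Lemma 4.** *In a solution of the gadget of $(\alpha,\beta)$, let $X'$ and $Y'$ be the counterparts of $X$ and $Y$.*

*(i) The uncovered part of $[0,1)$ is a dyadic interval of length $g_h$.*

*(ii) The set $X'\cup Y'$ alone determines the orbit $\{(\phi(\alpha),\phi(\beta)):\phi\in\Phi_\ell\}$.*

**Lemma 5.** *For every integer $1\le p\le2^{2^{k-10}}$, there are $p$ gadgets with the following properties.*

*(i) The shapes of all their pieces belong to at most $2^{k+1}$ classes.*

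*(ii) Whichever solution is chosen for each gadget, at least $p/512$ distinct shapes occur.*

The proofs are in Appendices C and D.

Take these gadgets for $p=\lfloor2^{-k-1}\sigma\rfloor$. Scale each gadget into the socket of the preceding one, and regard the last socket as one more plug. We call the resulting partition of $[0,1)$ the *chain*. It has at most $2^kp\le\sigma/2$ pieces.

### D. The Source

Put

$$\omega=2^{-3k},\qquad Q=2^{4k},\qquad r=63/64 .$$

Let $J=O(k)$ be the least integer with $r^J\le1/Q$, and put $\eta=2^{-8k-J}$ and $D=\eta^{-3}$. We define three kinds of symbols with weights $w$.

- *Bulk symbols.* For $0\le j<J$ and $0\le i<Q$, there are $\lfloor(1-r)r^j/(Qw_{j,i})\rfloor$ symbols of weight $w_{j,i}=2^{-8k-j-i/Q}$. We call $j$ their *layer*.
- *Guard symbols* $z_0,\dots,z_D$. Their weights are $w(z_0)=\omega$, $w(z_1)=\eta$, and $w(z_{i+1})=w(z_i)^3$ for $i\ge1$.
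- *Gadget symbols.* There is one symbol $s$ for each piece of the chain. If that piece has measure $\nu(s)$, then $w(s)=\nu(s)w(z_D)^3$.

Let $W$ be the total weight, and put $\mu=w/W$. The bulk has total weight between $1-3/Q$ and $1$, so

$$W=1+\omega+O(1/Q)\in[1,2].\tag{3}$$

There are at most $\eta^{-1}+D+1=2^{O(k)}$ bulk and guard symbols. Hence $|\mathcal S|\le\sigma$ if $C$ is large enough.

The bulk makes the cost of a piece depend only on its measure, and almost logarithmically.

**Lemma 6.** *There are $\gamma\in\mathbb R$ and $u:\mathbb D\to[0,4^{-k}/10]$ with $u(2x)=u(x)$ such that, for $c(x)=u(x)-\ln x$ and every non-empty $A\in\mathscr C^k$, the following hold.*

*(i) Every packing $(U_s)$ of $I(A)$ satisfies*

$$\sum_s\mu(s)\,c(\|U_s\|)\ \ge\ \gamma+c(\|I(A)\|).\tag{4}$$

*(ii) Some packing of $I(A)$ attains equality. We call such a packing **tight**.*

*(iii) In a tight packing, each piece lies in a single interval $I(\pmb c)$ with $\pmb c\in A$, and each such interval contains a piece.*

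The guard symbols remove the irregular gaps left by the bulk, so that the gadget symbols face the same problem in every table.

**Lemma 7.** *In a tight packing of $I(A)$, the part $\Omega$ of $I(A)$ not covered by the bulk and guard symbols is a dyadic interval. Moreover, $\|U_s\|=\nu(s)\|\Omega\|$ for every gadget symbol $s$.*

The proofs are in Appendices E and F.

### E. Proof of Theorem 2

*A bound on the average codeword length.* Let $F$ be admissible. In the packing of Lemma 2 (i),

$$c(\|U_s\|)=|f_i(s)|\ln2+c(\|I(\mathcal P_{\tau_i(s)})\|).$$

Averaging (4) over the stationary distribution cancels the terms $c(\|I(\mathcal P_i)\|)$ and gives

$$L(F)\ln2\ge\gamma.\tag{5}$$

Equality holds if and only if the packing of every table with $\pi_i>0$ is tight.

*A small optimal RCT.* For each $1\le n\le2^k$, choose a set $A_n$ of cardinality $n$ and a tight packing of $I(A_n)$. Replace the pieces of its gadget symbols by the chain scaled into $\Omega$. By Lemma 7, no measure changes, so the packing remains tight.

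Let $\mathcal I$ consist of the representatives of all shapes in these $2^k$ packings. The bulk and guard symbols contribute $2^{O(k)}$ classes. The gadget symbols contribute at most $2^{k+1}$ by Lemma 5 (i). Thus $|\mathcal I|\le2^{Ck}$ if $C$ is large enough.

For $A\in\mathcal I$ and $n=|A|$, translate the $n$ intervals $I(\pmb c)$, $\pmb c\in A_n$, onto those of $A$. By Lemma 6 (iii), this produces a tight packing of $I(A)$ with the same shapes. If the piece of $s$ has hull $I(\pmb b)$ and shape $A'$, set $\tilde f_A(s)=\pmb b$ and $\tilde\tau_A(s)=A'$. Finally, restrict $\mathcal I$ to a minimal non-empty subset closed under the transitions $\overline{\tilde\tau_A(s)}$.

The resulting RCT $\tilde F$ is extendable and regular, and it is admissible by Lemma 2 (ii). Equivalent sets have equal cardinalities, so the averaging above gives $\tilde L(\tilde F)\ln2=\gamma$. By (5) and Lemma 1, $\tilde F$ is optimal and the optimal length is $\gamma/\ln2$. Hence $\tilde m(\mu,k)\le2^{Ck}$.

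*Every optimal code-tuple is large.* An optimal $F$ attains equality in (5), so one of its tables has a tight packing. By Lemma 7, the symbols of the first gadget form a scaled solution of that gadget in $\Omega$. By Lemma 4 (i), they leave a dyadic interval of length $g_h\|\Omega\|$, which contains the pieces of all later gadget symbols. Repeating the argument gives a scaled solution of each of the $p$ gadgets.

By Lemma 5 (ii), the packing contains at least $p/512$ distinct shapes. The shape of $I(f_i(s)\mathcal P_{\tau_i(s)})$ depends only on $\tau_i(s)$. Therefore

$$|F|\ge p/512\ge2^{-k-11}\sigma .\qquad∎$$

## IV. Conclusion

We compared the smallest optimal RCT with the smallest optimal code-tuple for the same source. The ratio of their sizes is at most $4^k\sigma$ for $\sigma$ source symbols. For large $k$ and $2^{Ck}\le\sigma\le2^{2^{k-10}}$, this bound is attained up to a factor $2^{O(k)}$. In particular, RCTs can reduce a doubly exponential number of code tables to a singly exponential number, but only when the alphabet is doubly exponential.

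We have not optimized the constants. We also leave open whether the ratio can grow exponentially in $k$ for a fixed alphabet size.

## Appendix

### A. Proof of Lemma 2

Two dyadic intervals $I(\pmb b)$ and $I(\pmb b')$ meet exactly when one of $\pmb b,\pmb b'$ is a prefix of the other. Hence condition (b) in each of Definitions 1 and 2 is equivalent to disjointness of the corresponding sets.

For (i), the sets are non-empty by extendability. If $\pmb c\in\mathcal P_{\tau_i(s)}$, then $f_i(s)\pmb c\preceq f_i^*(s\pmb x)$ for some $\pmb x$. The first $k$ bits of $f_i(s)\pmb c$ therefore belong to $\mathcal P_i$, which gives the containment.

For (ii), a sequence $\pmb c\in\mathcal C^k$ is a prefix of an element of $\bigcup_s\tilde f_A(s)\tilde\tau_A(s)$ exactly when the packing meets $I(\pmb c)$. ∎

### B. Proof of Lemma 3

By (2), the codeword lengths and the first components do not depend on the second component. Suppose that the current second components are $\phi$ and $\chi\circ\phi$ with $\chi\in\Phi_t$. Initially, this holds with $t=k$. The definition of $\frac{\phi}{\pmb d}$ gives

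$$\tfrac{\chi\circ\phi}{\pmb d}=\tfrac{\chi}{\phi(\pmb d)}\circ\tfrac{\phi}{\pmb d}.$$

After reading $s$, the same relation therefore holds with $\frac{\chi}{\phi(\pmb d)}$ in place of $\chi$, where $\pmb d=\tilde f_A(s)$. By (1), this mapping lies in $\Phi_{\max\{0,t-|\pmb d|\}}$. After at least $k$ output bits, it lies in $\Phi_0$, which contains only the identity. ∎

### C. Proof of Lemma 4

In this proof, bodies, links, and plugs mean their counterparts in the solution.

*The bodies.* The measure of a body is an odd multiple of $g_h$, so the body is not $g_{h-1}$-aligned. By (P), it lies in some $I(\pmb t)$ with $\pmb t\in\mathcal C^h$. It fills more than half of this interval, so different bodies have different $\pmb t$. Call these $\pmb t$ *occupied*. Write $\mathrm{lab}(\pmb t)=\pmb v$ if $I(\pmb t)$ contains the body of $\pmb v$, and put $e_j(\pmb t)=d_j(\mathrm{lab}(\pmb t))$.

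The body leaves measure $\sum_je_j(\pmb t)g_j$ free in $I(\pmb t)$. The unoccupied intervals have total length $3/4$.

*The pieces $X'$ and $Y'$.* Both have measure greater than $1/4$, so both are $g_1$-aligned by (P). Since $\sum_{j=2}^hg_j<g_1$, every occupied $\pmb t$ satisfies

$$\|(X'\cup Y')\cap I(\pmb t)\|\le e_0(\pmb t)g_0+e_1(\pmb t)g_1.\tag{6}$$

The measure of $X'\cup Y'$ equals $3/4$ plus the sum of these right-hand sides. Hence equality holds in (6), and $X'\cup Y'$ covers all unoccupied intervals.

*The links.* We show by induction on $j=2,\dots,h-1$ that the links of rank $j$ together cover exactly $e_j(\pmb t)g_j$ of each occupied $I(\pmb t)$. After the lower ranks are placed, the free measure in $I(\pmb t)$ is

$$\sum_{i=j}^he_i(\pmb t)g_i<(e_j(\pmb t)+1)g_j\le2g_j.\tag{7}$$

By (7), a link of measure $2^{h-j}g_j$ does not fit in a dyadic interval of length $2^{-j-1}$. It is therefore $g_j$-aligned. Also by (7), it is not $g_{j-1}$-aligned, so it lies in some $I(\pmb b)$ with $|\pmb b|=j$.

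The links of rank $j$ thus take at most $e_j(\pmb t)g_j$ from $I(\pmb t)$. Their total measure is $\sum_{\pmb t}e_j(\pmb t)g_j$, so equality holds and the induction step is complete.

A link in $I(\pmb b)$ must take $g_j$ from every one of the $2^{h-j}$ intervals $I(\pmb t)\subseteq I(\pmb b)$. Consequently, whether $\pmb t$ is occupied with $e_j(\pmb t)=1$ depends only on its first $j$ bits.

*Proof of (i).* After all links are placed, the free part of each occupied $I(\pmb t)$ is $g_h$-aligned and has measure $g_h$. It is therefore a dyadic interval. By (P), each plug lies in one $I(\pmb t)$, so it equals the free interval there. Exactly one such interval remains.

*Proof of (ii).* The case $j=2$ shows that the occupied sequences are those with one particular prefix $\pmb q\in\mathcal C^2$. The set $X'\cup Y'$ determines $\pmb q$, because its complement is a non-empty subset of $I(\pmb q)$.

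The cases $j\ge3$ show that $\mathrm{lab}(\pmb{qa}e)\in00\phi(\pmb a)\mathcal C$ for a mapping $\phi:\mathcal C^\ell\to\mathcal C^\ell$ whose $i$-th output bit depends only on the first $i$ input bits. Every label occurs, so $\phi$ is surjective. It thus permutes the prefixes of each length and extends to an element of $\Phi_\ell$. Equality in (6) reads

$$\|(X'\cup Y')\cap I(\pmb{qa}0)\|=\bigl(2\cdot\mathbf 1[\phi(\pmb a)\in\alpha]+\mathbf 1[\phi(\pmb a)\in\beta]\bigr)g_1 .$$

Hence $X'\cup Y'$ determines the pair $(\phi^{-1}(\alpha),\phi^{-1}(\beta))$. ∎

### D. Proof of Lemma 5

Put $N=2^\ell$. The recurrence for $a_i$ gives $(a_i+1)/2\le((a_{i-1}+1)/2)^2$. Since $a_3=21$, we obtain $a_\ell\le2\cdot11^{N/8}$.

Let $\mathcal O$ be a largest orbit of $\Phi_\ell$ on $\mathscr C^\ell$. Then $|\mathcal O|\ge2^N/a_\ell$, and the members of $\mathcal O$ are non-empty. The number $\Gamma$ of orbits of $\Phi_\ell$ on $\mathcal O\times\mathcal O$ satisfies

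$$\Gamma\ \overset{(\mathrm A)}{\ge}\ \frac{|\mathcal O|^2}{2^{N-1}}\ \ge\ \frac12\Bigl(\frac{16}{11}\Bigr)^{N/4}\ \overset{(\mathrm B)}{\ge}\ 2^{2^{k-8}},$$

where (A) follows from $|\Phi_\ell|=2^{N-1}$, and (B) holds for large $k$ because $16/11>\sqrt2$. Choose $p$ of these orbits independently and uniformly, and take the gadget of one pair from each.

*Proof of (i).* Every body or plug is an interval ending at the right end of its hull, so these pieces have at most $2^k$ shapes. The shape of a link of rank $j$ contains exactly one extension of each sequence of length $h-j$. All such shapes are equivalent, so the links contribute at most $k$ classes.

The shape of $X$ consists of $1\mathcal C^{k-1}$ and one extension of each $00\pmb ae$ with $\pmb a\in\alpha$. Its class depends only on the orbit of $\alpha$, which is $\mathcal O$. The same holds for $Y$, with $0\pmb ae$ and $\beta$. The total is at most $2^k+k+2\le2^{k+1}$.

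*Proof of (ii).* Let $M$ be the largest integer less than $p/512$. We may assume $M\ge1$. Fix a family of at most $M$ shapes.

In a solution, the hull of $X'$ is $[0,1)$, and the hull of $Y'$ is $[0,1)$, $I(0)$, or $I(1)$. By Lemma 4 (ii), solutions using only shapes from the family exist for at most $3M^2\le p^2\le2^{2^{k-9}}$ orbits.

There are at most $2^{2^kM}$ non-empty families of at most $M$ shapes. The probability that one of them serves all $p$ gadgets is therefore at most

$$2^{2^kM}\bigl(2^{2^{k-9}}/\Gamma\bigr)^p\le2^{2^kM-2^{k-9}p}<1 .$$

Thus some choice of gadgets satisfies (ii). ∎

### E. Proof of Lemma 6

Let $\mathcal U$ be the set of functions $u:\mathbb D\to[0,4^{-k}/10]$ with $u(2x)=u(x)$. This is a finite-dimensional cube. Fix $u\in\mathcal U$. For a packing of $I(A)$, put $V=\|I(A)\|$, $x_s=\|U_s\|$, and

$$E=\ln V+\sum_s\mu(s)\bigl(u(x_s)-\ln x_s\bigr).$$

Let $T_u(n)$ be the minimum of $E$ over all $A$ with $|A|=n$ and all packings of $I(A)$. The minimum exists because only finitely many packings have $E$ below a given bound. Also, $T_u(n)$ is $1$-Lipschitz in $u$ for the maximum norm.

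**Step 1: A lower bound on $E$.** Put $y_s=V\mu(s)$, $H=-\sum_s\mu(s)\ln\mu(s)$, and

$$\Lambda(x,y)=\frac xy-1-\ln\frac xy+u(x).$$

Direct substitution gives

$$E=H+\sum_s\mu(s)\Lambda(x_s,y_s)+\Bigl(1-\frac1V\sum_sx_s\Bigr).\tag{8}$$

Let $\Lambda_*(y)=\min_{x\in\mathbb D}\Lambda(x,y)$, and let $\xi(y)$ be the least minimizer. Comparison with an element of $\mathbb D$ nearest to $y$ gives $0\le\Lambda_*(y)\le1$ and $y/2\le\xi(y)\le2y$. Clearly, $\Lambda_*(2y)=\Lambda_*(y)$ and $\xi(2y)=2\xi(y)$.

For $x<x'$, the difference $\Lambda(x',y)-\Lambda(x,y)$ is decreasing in $y$. Hence $\xi$ is a non-decreasing step function. The function $\Lambda_*$ is continuous, and away from the jumps of $\xi$ it satisfies

$$y\Lambda_*'(y)=1-\xi(y)/y.\tag{9}$$

Thus $t\mapsto\Lambda_*(2^t)$ and $t\mapsto\xi(2^t)/2^t$ have period $1$ and total variation $O(1)$ over a period. Let $\bar\Lambda$ be the mean of the first function. Integrating (9) over a period shows that the mean of the second is $1$.

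The average of either function over $Q$ points spaced $1/Q$ apart differs from its mean by $O(1/Q)$. In each layer, the numbers $\log_2(Vw_{j,i}/W)$ are spaced in this way. The guard and gadget symbols have total probability at most $2\omega$. Using (3), we obtain

$$\sum_s\mu(s)\Lambda_*(y_s)=\bar\Lambda+O(\omega),\qquad \frac1V\sum_{s\ \mathrm{bulk}}\xi(y_s)=1+O(\omega),\tag{10}$$

and, for each $j<J$,

$$\frac1V\sum_{s\text{ in layers}\le j}\xi(y_s)\le\frac{1+O(1/Q)}{W}(1-r^{j+1})\le\Bigl(1-\frac\omega2\Bigr)(1-r^{j+1}).\tag{11}$$

By (8) and (10), every packing has $E\ge H+\bar\Lambda-O(\omega)$.

**Step 2: A nearly optimal packing.** Reserve a dyadic interval $R\subseteq I(A)$ with length in $(V\omega/4,V\omega/2]$. By Kraft's inequality, the guard and gadget symbols can receive disjoint dyadic subintervals of $R$ with lengths $x_s\in(y_s/16,y_s/8]$. For these symbols, $\Lambda(x_s,y_s)=O(1)$.

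For a bulk symbol $s$, put $x_s=\xi(y_s)$, and let $b_s$ be the least power of two with $b_s\ge x_s$. Process the bulk symbols in non-increasing order of probability, so that $b_s$ is non-increasing. Give $s$ the initial segment of length $x_s$ of a completely free dyadic interval of length $b_s$. This segment is a piece because $x_s\in\mathbb D$.

We check that a free interval exists. If $s$ is in layer $j$, then $b_s\le4V2^{-8k-j}\le\|R\|$. The number of symbols in layers at most $j$ is at most

$$\sum_{i\le j}\frac{r^i}{64}\,2^{8k+i+1}\le\frac{6}{64}\,r^j2^{8k+j}.$$

This number times $b_s$ is at most $Vr^{j+1}/2$. The dyadic intervals of length $b_s$ that meet an earlier piece $U_{s'}$ have total length at most $x_{s'}+b_s$. By (11), those meeting $R$ or any earlier piece have total length at most

$$V\Bigl(\frac\omega2+\Bigl(1-\frac\omega2\Bigr)(1-r^{j+1})+\frac{r^{j+1}}2\Bigr)<V.$$

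So the construction succeeds. By (8) and (10), this packing has $E\le H+\bar\Lambda+O(\omega)$. Therefore

$$T_u(n)=H+\bar\Lambda+O(\omega)\quad\text{uniformly in }u\text{ and }n.\tag{12}$$

**Step 3: Minimizers have small pieces.** Consider a packing attaining $T_u(n)$. By (8), (10), and (12), the non-negative quantities

$$1-\frac1V\sum_sx_s\qquad\text{and}\qquad\mu(s)\bigl(\Lambda(x_s,y_s)-\Lambda_*(y_s)\bigr)$$

are all $O(\omega)$. The first bound shows that no $I(\pmb c)$ with $\pmb c\in A$ is left entirely uncovered.

Since $\ln z\le z/2$, we have $\mu(s)\Lambda(x_s,y_s)\ge x_s/(2V)-\mu(s)$. As $\mu(s)\le\omega$, the second bound gives $x_s=O(\omega)$. The hull of $U_s$ has length at most $2^kx_s=O(4^{-k})$, so every piece lies in a dyadic interval of length $2^{-k-1}$.

We may therefore translate the intervals $I(\pmb c)$ independently. This shows that $T_u(n)$ is attained for every $A$ with $|A|=n$.

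If $2n\le2^k$, we may also double the $2n$ halves of these intervals and obtain a packing for cardinality $2n$. Conversely, a minimizer for $2n$ can be halved to give a packing for $n$. Neither operation changes $E$, so $T_u(2n)=T_u(n)$.

**Step 4: A fixed point.** By Step 3, the formula

$$u'(n2^d)=T_u(n)-\min_{n'}T_u(n')$$

defines a function on $\mathbb D$. By (12), its values are $O(2^{-3k})$, so $u'\in\mathcal U$. The mapping $u\mapsto u'$ is continuous, and Brouwer's theorem gives a fixed point $u$.

Put $\gamma=\min_nT_u(n)$. Then $T_u(n)=\gamma+u(n)$, and the inequality $E\ge T_u(|A|)$ is exactly (4). Statements (ii) and (iii) follow from Step 3. ∎

### F. Proof of Lemma 7

Call the left-hand side of (4) the *cost*. Its terms are non-negative, and a tight packing minimizes it. A fixed-length code inside one $I(\pmb c)$ shows that the cost of a tight packing is at most

$$\ln(2^{k+1}\sigma)+1\le2^k.\tag{13}$$

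Since $\mu(s)\ge w(s)/2$, it follows that

$$\ln(1/\|U_s\|)\le2^{k+1}/w(s).\tag{14}$$

Let $\Omega_i$ be the part of $I(A)$ not covered by the bulk symbols and $z_0,\dots,z_i$. It is non-empty because it contains the pieces of the gadget symbols. Let $n_i\ge1$ be its number of maximal dyadic subintervals.

The set $\Omega_0$ is a union of $O(2^k/\eta)$ intervals. By (14), their endpoints have $O(2^k/\eta)$ binary digits, so each is a union of $O(2^k/\eta)$ dyadic intervals. Thus $n_0=O(4^k/\eta^2)\le D$.

**Step 1: For $i\ge1$, $U_{z_i}$ has the largest measure among pieces properly contained in $\Omega_{i-1}$.** Suppose that a piece $U'\subsetneq\Omega_{i-1}$ has larger measure, and put $t=w(z_i)$. Giving $U'$ to $z_i$ reduces its term of the cost by at least

$$\frac t2\Bigl(\ln(1+2^{-k})-\frac{4^{-k}}{10}\Bigr)\ge2^{-k-2}t.$$

Let $x$ be the least measure among the original pieces of the bulk symbols and $z_0,\dots,z_i$. By (14), $\ln(1/x)\le2^{k+1}/t$. The non-empty set $\Omega_{i-1}\setminus U'$ contains a dyadic interval of length at least $2^{-k}x$. Place the later guard symbols and all gadget symbols in it by a fixed-length code.

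By (13), each new piece has $c$-value at most $2^{k+2}/t$. These symbols have total probability at most $2t^3$, so their cost increases by at most $2^{k+3}t^2$. Since $t\le2^{-8k}$, the total cost decreases, a contradiction.

**Step 2: For $i\ge1$, either $n_i=1$ or $n_i<n_{i-1}$.** Let $K$ be the hull of $U_{z_i}$, and put $g=2^{-k}\|K\|$.

Suppose first that $K\cap\Omega_i$ contains a dyadic interval of length $g$. Adding it to $U_{z_i}$ gives a larger piece, which must equal $\Omega_{i-1}$ by Step 1. Hence $n_i=1$.

Otherwise, let $K'$ be a maximal dyadic subinterval of $\Omega_{i-1}$ that meets $U_{z_i}$. Then $\|K'\|\ge g$. If $K'\supsetneq K$, removing the last $2^{-k}$ fraction of $K'$ gives a piece contradicting Step 1. So $K'\subseteq K$, and the assumption of this case gives $K'\subseteq U_{z_i}$. Thus $U_{z_i}$ is a union of maximal dyadic subintervals of $\Omega_{i-1}$, and $n_i<n_{i-1}$.

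As $n_0\le D$, we conclude that $n_D=1$. Hence $\Omega=\Omega_D$ is a dyadic interval.

**Step 3: The measures of the gadget pieces.** For a gadget symbol $s$, put $x_s=\|U_s\|$ and $y_s=\nu(s)\|\Omega\|\in\mathbb D$. Summing over the gadget symbols, we have

$$0\ \overset{(\mathrm A)}{\ge}\ \sum_s\nu(s)\bigl(c(x_s)-c(y_s)\bigr)\ \overset{(\mathrm B)}{\ge}\ \sum_s\nu(s)\Bigl(\frac{x_s}{y_s}-1-\ln\frac{x_s}{y_s}+u(x_s)-u(y_s)\Bigr),$$

where (A) follows by comparison with the chain scaled into $\Omega$, and (B) follows from $\sum_sx_s\le\|\Omega\|$.

The last bracket is zero if $x_s=y_s$. Otherwise, $x_s$ and $y_s$ differ by a factor of at least $1+2^{-k}$, and the bracket is at least $4^{-k}/4-4^{-k}/10>0$. Hence $x_s=y_s$ for every gadget symbol. ∎

### G. List of Notation

| Notation | Meaning |
|---|---|
| $m(\mu,k)$, $\tilde m(\mu,k)$ | least sizes of an optimal code-tuple and an optimal RCT (Section I) |
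| $\mathcal P_i$ | possible first $k$ output bits from table $i$ (Section II-A) |
| $\Phi_k$, $a_k$, $\overline A$ | automorphism group, number of classes, representative (Section II-B) |
| $I(\cdot)$, $\mathbb D$, $g_j$ | dyadic intervals, set containing all measures of pieces, $2^{-j-k}$ (Section II-C) |
| $h$, $\ell$, $p$ | $k-2$, $k-5$, number of gadgets (Section III-C) |
| $\omega,Q,r,J,\eta,D,w,W,\nu$ | parameters and weights of the source (Section III-D) |
| $u$, $c$, $\gamma$ | functions and constant of Lemma 6 |
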